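# An Elementary Proof of the Convergence of Proximal Comixtures to Composite Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Combettes and Cornejo showed that, as its parameter vanishes, the proximal comixture of finitely many convex functions and linear operators converges to their standard composite average, and that proximity operators, optimal values, and approximate minimizers behave accordingly. We give a short proof of their theorem under its original hypotheses. The comixture is obtained by lowering affine minorants of the composite average by amounts proportional to the parameter. We verify this directly from the definition of the conjugate and deduce each assertion of the theorem in a few lines. Neither Moreau envelopes, nor qualification conditions, nor the theory of Mosco convergence is needed.

**Keywords.** Affine minorant, convex minimization, proximal average, proximal comixture, proximity operator.

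## 1. Introduction

Variational models in imaging and data analysis often involve several convex losses, each applied to a linear transform of the unknown. This note concerns the relation between two ways of merging them into one function. We work in the setting of Combettes and Cornejo [6], with the notation of Section 2.

**Assumption 1.1.** The spaces $\mathcal H,\mathcal G_1,\dots,\mathcal G_p$, where $p\geq1$, are real Hilbert spaces. The function $f$ is in $\Gamma_0(\mathcal H)$, and $h\colon\mathcal H\to\mathbb R$ is convex with a Lipschitz continuous gradient. For $1\leq k\leq p$, we are given $g_k\in\Gamma_0(\mathcal G_k)$, a nonzero bounded linear operator $L_k\colon\mathcal H\to\mathcal G_k$, and a weight $\alpha_k>0$, subject to
$$\sum_{k=1}^p\alpha_k\|L_k\|^2\leq1.\tag{1.1}$$

**Problem 1.2.** Minimize $f+\mathfrak c+h$ over $\mathcal H$, where $\mathfrak c$ is the *standard composite average*
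$$\mathfrak c=\sum_{k=1}^p\alpha_k\,g_k\circ L_k.\tag{1.2}$$

The proximity operator of $\mathfrak c$ is rarely explicit. For this reason, it is proposed in [6] to replace $\mathfrak c$ by the function $\mathfrak m_\gamma$ below, for which $\operatorname{prox}_{\gamma\mathfrak m_\gamma}$ has a closed form in terms of the operators $\operatorname{prox}_{\gamma g_k}$ and $L_k$. The construction originates in [5] and is developed in [4, 7].

**Problem 1.3.** Given $\gamma>0$, minimize $f+\mathfrak m_\gamma+h$ over $\mathcal H$, where $\mathfrak m_\gamma$ is the *proximal comixture*
$$\mathfrak m_\gamma=\Bigg(\bigg(\sum_{k=1}^p\alpha_k\big(g_k^*+\gamma\mathcal Q\big)^*\circ L_k\bigg)^*-\gamma\mathcal Q\Bigg)^*.\tag{1.3}$$

The main theorem of [6], Theorem 3.6 there, describes how Problem 1.3 approaches Problem 1.2 as $\gamma\downarrow0$. We reprove it in full as Theorem 3.2. The proof rests on the representations
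$$\mathfrak c=\sup_{y\in Y}a_y\qquad\text{and}\qquad\mathfrak m_\gamma=\sup_{y\in Y}\,(a_y-\gamma\delta_y),\tag{1.4}$$
where the continuous affine functions $a_y$ and the numbers $\delta_y\geq0$ do not depend on $\gamma$. Here is how the argument relates to earlier work.

- The proof in [6], the only one of the full theorem known to us, imports a different result for each assertion. Pointwise convergence comes from [7, Theorem 3.29], after lower and upper Moreau envelopes have been used to identify $\mathfrak m_\gamma$ with a proximal cocomposition on a product space. The weak lower limit inequality comes from its counterpart for Moreau envelopes and the comparison in [7, Proposition 3.20]. Proximity operators are handled by Attouch's theorem on Mosco convergence [1, Theorem 3.26], and minimizers by [1, Proposition 2.42]. We use none of these results.

- The second formula in (1.4) is not new: it is [7, Proposition 3.2(ii)] written in a product space. It is derived there from properties of Moreau envelopes and from the duality theorem that computes the conjugate of a composition under a qualification condition [2, Corollary 15.28]. We observe that this conjugate never has to be computed. Testing the supremum that defines it at one point is enough (Lemma 2.2).

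- Beyond that lemma, we need only the Fenchel–Moreau theorem, the weak compactness of bounded sequences, and the basic inequality for a proximal point. In particular, the strong convergence of the proximity operators becomes a corollary of the convergence of the optimal values.

- For the proximal average, pointwise and epigraphical convergence are due to Bauschke, Goebel, Lucet, and Wang [3]. Related graph convergence results for monotone operators are in [8].

Section 2 fixes the notation and proves the lemma. Section 3 establishes (1.4) and then the theorem.

## 2. Notation and background

In every Hilbert space, $\langle\cdot\mid\cdot\rangle$ is the scalar product, $\mathcal Q=\|\cdot\|^2/2$, and $\rightharpoonup$ denotes weak convergence. The arrows $\uparrow$ and $\downarrow$ denote monotone convergence, not necessarily strict, in $[-\infty,+\infty]$.

A function is proper if it never takes the value $-\infty$ and is not identically $+\infty$. The proper lower semicontinuous convex functions on $\mathcal H$ form the class $\Gamma_0(\mathcal H)$. For $\varphi\colon\mathcal H\to[-\infty,+\infty]$, we write $\operatorname{dom}\varphi=\{x\mid\varphi(x)<+\infty\}$ and
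$$\varphi^*(u)=\sup_{x\in\mathcal H}\big(\langle x\mid u\rangle-\varphi(x)\big).\tag{2.1}$$
When $\inf\varphi>-\infty$ and $\varepsilon\geq0$, we put $\varepsilon\text{-}\operatorname{Argmin}\varphi=\{x\mid\varphi(x)\leq\inf\varphi+\varepsilon\}$. The case $\varepsilon=0$ defines $\operatorname{Argmin}\varphi$.

The following textbook facts are the only results we quote.

**Lemma 2.1.** *Let $\varphi\in\Gamma_0(\mathcal H)$ and $x\in\mathcal H$.*

(i) [2, Corollary 13.38] *The function $\varphi^*$ is proper and $\varphi^{**}=\varphi$. Thus $\varphi$ is a supremum of continuous affine functions, and it is therefore weakly lower semicontinuous.*

(ii) [2, Lemma 2.45] *Every bounded sequence in $\mathcal H$ has a weakly convergent subsequence.*

(iii) [2, Propositions 12.15 and 12.26] *The function $\varphi+\mathcal Q(x-\cdot)$ has a unique minimizer $z=\operatorname{prox}_\varphi x$. For every $w\in\mathcal H$, it satisfies $\langle w-z\mid x-z\rangle+\varphi(z)\leq\varphi(w)$ or, after expanding the squares,*
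$$\varphi(z)+\mathcal Q(x-z)+\mathcal Q(w-z)\leq\varphi(w)+\mathcal Q(x-w).\tag{2.2}$$

The next lemma says that the outer operation $\varphi\mapsto(\varphi^*-\gamma\mathcal Q)^*$ in (1.3) acts on a supremum of affine functions by adding a constant to each of them.

**Lemma 2.2.** *Let $(u_i,\eta_i)_{i\in I}$ be a nonempty family in $\mathcal H\times\mathbb R$, let $\gamma>0$, and set*
$$\varphi=\sup_{i\in I}\big(\langle\cdot\mid u_i\rangle-\eta_i\big)\qquad\text{and}\qquad\psi=\sup_{i\in I}\big(\langle\cdot\mid u_i\rangle-\eta_i+\gamma\mathcal Q(u_i)\big).\tag{2.3}$$
*Then $(\varphi^*-\gamma\mathcal Q)^*=\psi$.*

*Proof.* Fix $x\in\mathcal H$. By (2.1),
$$(\varphi^*-\gamma\mathcal Q)^*(x)=\sup_{u\in\mathcal H}\big(\langle x\mid u\rangle-\varphi^*(u)+\gamma\mathcal Q(u)\big).\tag{2.4}$$
Since $\varphi^*(u_i)\leq\eta_i$, the choices $u=u_i$ show that this supremum is at least $\psi(x)$.

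For the reverse inequality, we may assume that $\psi(x)$ is finite. Let $u\in\mathcal H$. The inequalities $\langle u\mid u_i\rangle\leq\mathcal Q(u)+\mathcal Q(u_i)$ give $\varphi(x+\gamma u)\leq\psi(x)+\gamma\mathcal Q(u)$. Hence
$$\varphi^*(u)\geq\langle x+\gamma u\mid u\rangle-\varphi(x+\gamma u)\geq\langle x\mid u\rangle+\gamma\mathcal Q(u)-\psi(x),\tag{2.5}$$
so every term of the supremum in (2.4) is at most $\psi(x)$. $\square$

**Remark 2.3.** Lemma 2.2 can also be deduced from Toland–Singer duality [11, 12], or from Hiriart-Urruty's formula for the conjugate of a difference [9]. That formula is used in [6, Lemma 2.1] to express $(\varphi^*-\gamma\mathcal Q)^*$ as an upper Moreau envelope.

## 3. Asymptotic properties of proximal comixtures

We work under Assumption 1.1. By Lemma 2.1(i), the set $Y=\operatorname{dom}g_1^*\times\cdots\times\operatorname{dom}g_p^*$ is nonempty. To each $y=(y_k)_{1\leq k\leq p}\in Y$ we attach a vector, a continuous affine function, and a real number:
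$$u_y=\sum_{k=1}^p\alpha_kL_k^*y_k,\qquad a_y=\langle\cdot\mid u_y\rangle-\sum_{k=1}^p\alpha_kg_k^*(y_k),\qquad\delta_y=\sum_{k=1}^p\alpha_k\mathcal Q(y_k)-\mathcal Q(u_y).\tag{3.1}$$

**Proposition 3.1.** *The following are true.*

(i) *$\delta_y\geq0$ for every $y\in Y$.*

(ii) *$\mathfrak c=\sup_{y\in Y}a_y$ and, for every $\gamma>0$, $\mathfrak m_\gamma=\sup_{y\in Y}(a_y-\gamma\delta_y)$.*

*Proof.* (i): By the Cauchy–Schwarz inequality and (1.1),
$$\|u_y\|^2\leq\bigg(\sum_{k=1}^p\alpha_k\|L_k\|\,\|y_k\|\bigg)^2\leq\sum_{k=1}^p\alpha_k\|y_k\|^2.\tag{3.2}$$

(ii): Let $\gamma\geq0$. A finite sum of suprema over independent variables is the supremum of the sum, so (2.1) gives
$$\sum_{k=1}^p\alpha_k\big(g_k^*+\gamma\mathcal Q\big)^*\circ L_k=\sup_{y\in Y}\bigg(a_y-\gamma\sum_{k=1}^p\alpha_k\mathcal Q(y_k)\bigg).\tag{3.3}$$
For $\gamma=0$, the left-hand side is $\mathfrak c$ because $g_k^{**}=g_k$. For $\gamma>0$, the affine function indexed by $y$ on the right-hand side has slope $u_y$. By (1.3) and Lemma 2.2, adding $\gamma\mathcal Q(u_y)$ to it for each $y$ turns the supremum into $\mathfrak m_\gamma$. $\square$

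We can now prove the theorem of Combettes and Cornejo.

**Theorem 3.2** ([6, Theorem 3.6]). *Let $x\in\mathcal H$ and let $(\gamma_n)_{n\in\mathbb N}$ be strictly positive numbers with $\gamma_n\downarrow0$.*

(i) *$\mathfrak m_{\gamma_n}(x)\uparrow\mathfrak c(x)$.*

(ii) *If $x_n\rightharpoonup x$ in $\mathcal H$, then $\mathfrak c(x)\leq\liminf\mathfrak m_{\gamma_n}(x_n)$.*

(iii) *If $\mathfrak c$ is proper and $\gamma>0$, then $\operatorname{prox}_{\gamma\mathfrak m_{\gamma_n}}x\to\operatorname{prox}_{\gamma\mathfrak c}x$ strongly.*

(iv) *Let $(\varepsilon_n)_{n\in\mathbb N}$ be strictly positive numbers with $\varepsilon_n\downarrow0$. Assume that $(z_n)_{n\in\mathbb N}$ is a bounded sequence with $z_n\in\varepsilon_n\text{-}\operatorname{Argmin}(f+\mathfrak m_{\gamma_n}+h)$ for every $n$. Then:*

  (a) *$\inf(f+\mathfrak m_{\gamma_n}+h)\uparrow\min(f+\mathfrak c+h)$.*

  (b) *All weak sequential cluster points of $(z_n)_{n\in\mathbb N}$ belong to $\operatorname{Argmin}(f+\mathfrak c+h)$.*

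*Proof.* We treat (iii) last, since it follows from (iv).

(i): By Proposition 3.1, the sequence $(\mathfrak m_{\gamma_n}(x))_{n\in\mathbb N}$ is nondecreasing, and
$$\sup_{n\in\mathbb N}\mathfrak m_{\gamma_n}(x)=\sup_{y\in Y}\,\sup_{n\in\mathbb N}\big(a_y(x)-\gamma_n\delta_y\big)=\sup_{y\in Y}a_y(x)=\mathfrak c(x).\tag{3.4}$$

(ii): For every $y\in Y$, Proposition 3.1(ii) gives
$$a_y(x)=\lim\big(a_y(x_n)-\gamma_n\delta_y\big)\leq\liminf\mathfrak m_{\gamma_n}(x_n).\tag{3.5}$$
Now take the supremum over $y$.

(iv): Set $F=f+\mathfrak c+h$, $F_n=f+\mathfrak m_{\gamma_n}+h$, and $\mu_n=\inf F_n$. By (i), $\mu_n\uparrow\mu$ for some $\mu\leq\inf F$. Let $z$ be any weak sequential cluster point of $(z_n)_{n\in\mathbb N}$, say $z_{n_j}\rightharpoonup z$. At least one exists by Lemma 2.1(ii). The weak lower semicontinuity of $f+h\in\Gamma_0(\mathcal H)$, together with (ii) applied to $(\gamma_{n_j})_{j\in\mathbb N}$, yields
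$$F(z)\leq\liminf F_{n_j}(z_{n_j})\leq\lim\,(\mu_{n_j}+\varepsilon_{n_j})=\mu\leq\inf F\leq F(z).\tag{3.6}$$
Thus $\mu=F(z)=\min F$, which proves both (a) and (b).

(iii): By Proposition 3.1, $\mathfrak c$ and the functions $\mathfrak m_{\gamma_n}$ are suprema of nonempty families of continuous affine functions, and they are majorized by the proper function $\mathfrak c$. They therefore lie in $\Gamma_0(\mathcal H)$, and we may set $z=\operatorname{prox}_{\gamma\mathfrak c}x$ and $z_n=\operatorname{prox}_{\gamma\mathfrak m_{\gamma_n}}x$.

The claim does not involve $f$ or $h$, so we are free to take $f=0$ and $h=\mathcal Q(x-\cdot)/\gamma$. In the notation above, $F(z)=\min F$ and $F_n(z_n)=\mu_n$ are then real numbers. Inequality (2.2) for $\gamma\mathfrak m_{\gamma_n}$, followed by (i), gives
$$\frac1\gamma\,\mathcal Q(z-z_n)\leq F_n(z)-\mu_n\leq\min F-\mu_n.\tag{3.7}$$
The right-hand side is at most $\min F-\mu_0$, so $(z_n)_{n\in\mathbb N}$ is bounded. Hence (iv)(a) applies, with any choice of $(\varepsilon_n)_{n\in\mathbb N}$, and shows that the right-hand side tends to $0$. Therefore $z_n\to z$. $\square$

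**Remark 3.3.** We record the scope of the proof and the origin of its last two steps.

(i) Items (i), (ii), and (iv) do not require $\mathfrak c$ or $F$ to be proper, since (3.4)–(3.6) hold in $\left]-\infty,+\infty\right]$. In (3.6), the two lower limits being added are at least $(f+h)(z)$ and $\mathfrak c(z)$, so neither is $-\infty$.

(ii) The smoothness of $h$ plays no role. In item (iv), $f+h$ can be replaced by any weakly sequentially lower semicontinuous function from $\mathcal H$ to $\left]-\infty,+\infty\right]$.

(iii) The chain (3.6) is the classical argument for the convergence of minima (see [1]), and (3.7) is the usual way of passing from values to minimizers under strong convexity. We claim no novelty for either device.

**Remark 3.4 (proximal average).** If the weights sum to $1$ and every $L_k$ is the identity of $\mathcal H$, then $\mathfrak m_\gamma$ is the proximal average of $g_1,\dots,g_p$. In this case $\delta_y=\sum_{k=1}^p\alpha_k\mathcal Q(y_k-u_y)$ is half the variance of the slopes $y_1,\dots,y_p$. Lines (3.4) and (3.5) then give the pointwise and epigraphical convergence to $\sum_{k=1}^p\alpha_kg_k$ established in [3, Theorem 8.5 and Corollary 9.6]. The representation (1.4) has the same form as Nesterov's smoothing [10], except that the penalty $y\mapsto\delta_y$ need not be strongly convex.
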